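# A Short Proof of the Trust Region Bound on CVaR, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe reinforcement learning method TRC of Kim and Oh rests on an upper bound for the conditional value at risk (CVaR) of an updated policy. As printed, that bound is false: it fails in a problem with one state and two actions, even for arbitrarily close policies. We correct four constants in the remainder and prove the resulting bound for all pairs of policies, keeping the surrogate and the form of the inequality. The proof applies one elementary estimate at the two discount factors $\gamma$ and $\gamma^2$. It imports no policy improvement theorem and does not need a finite state space. The same argument gives the bound with the printed constants whenever the estimates used in the original proof are valid, and also in a small trust region under a mild condition on the current policy.

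## I. INTRODUCTION

A robot that is safe on average can still suffer rare and costly failures. For this reason, safe reinforcement learning (RL) often constrains a tail measure of the discounted cost sum, such as CVaR. To enforce such a constraint, a trust-region method must predict the risk of a new policy from data on the current one. Kim and Oh [1] introduced a surrogate for this purpose. Their main result [1, Theorem 2] bounds its error by a remainder that carries the distance between the two policies as a factor.

The argument in [1] has several layers. It expands the squared cost sum into cross terms, proves a flow identity for a doubly discounted state distribution, and deduces a formula for the second moment with a free test function. It then proves one perturbation bound for value functions and another for state distributions, the latter by matrix inversion. The bound on the mean is imported from constrained policy optimization (CPO) [2].

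We replace these layers with one observation. Subtracting the Bellman equations of the two policies writes the change in each moment as a discounted sum along the new policy. Running that sum along the old policy instead has an error that is bounded by changing one action at a time.

The printed statement cannot be proved in full, because it is not true. This paper establishes the following instead.

1. With four constants corrected, both theorems of [1] hold for all pairs of policies (Theorems 1 and 2). The entire proof is in Appendices A–C.
2. The printed constants are valid under the four estimates on which the original proof relies. They are also valid near any policy that meets a mild condition (Corollary 1).
3. Without such conditions, both printed theorems fail for every discount factor and every risk level in $(0,1)$ (Proposition 1).

## II. RELATED WORK

The earlier results that bear on this proof fall into two groups: *bounds on the mean* and *bounds on the second moment*.

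Bounds on the mean start from the performance difference identity of Kakade and Langford [3]. Schulman et al. [4] and Achiam et al. [2] turned it into trust-region bounds. Pirotta et al. [5] measured the advantage by its range rather than its maximum, and we borrow that choice. Our Lemma 1 is a standard estimate from this line of work. It underlies the coupling arguments in [3], [4], and a version for a single time step appears in [6, Lemma B.4].

For the second moment, the Bellman equation with discount $\gamma^2$ goes back to Sobel [7]. Zhao et al. [8] bound the variance with a different surrogate. They handle the squared mean by minimizing over an interval, as we do in Appendix C. Tangri and Calliess [9] obtain another surrogate by adding the accumulated cost to the state. The closest work is [1] itself, from which we take the surrogates, the form of the bounds, and the outline of the final passage from moments to CVaR. Its surrogates were extended to off-policy data in [10], [11], and Section V comments on the bound in [10]. We know of no earlier correction or shorter proof of the theorem in [1].

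## III. BACKGROUND

### A. Constrained Markov Decision Process

Consider measurable state and action spaces, an initial distribution $\rho$, a transition kernel $\mathcal P$, and a discount factor $\gamma\in[0,1)$. The cost $C(s,a,s^+)$ is bounded and nonnegative, where $s^+$ denotes the next state. This includes the finite setting of the proofs in [1]. Rewards play no role.

For a stationary policy $\pi$, let $C_\pi=\sum_{t\ge0}\gamma^tC(s_t,a_t,s_{t+1})$. Write $V(s)$ and $Q(s,a)$ for its mean given the initial state or state-action pair. Write $S(s)$ and $S(s,a)$ for the corresponding second moments. With $s_0\sim\rho$, set $J_C=\mathbb E[C_\pi]$ and $J_S=\mathbb E[C_\pi^2]$. Splitting off the first cost gives

$$
\begin{aligned}
Q(s,a)&=\mathbb E_{s^+}\big[C+\gamma V(s^+)\big],\\
S(s,a)&=\mathbb E_{s^+}\big[C^2+2\gamma CV(s^+)+\gamma^2S(s^+)\big].
\end{aligned}\tag{1}
$$

A prime marks the same objects for a second policy $\pi'$. In particular, $\mathbb E$ and $\mathbb E'$ are expectations over trajectories of $\pi$ and $\pi'$ started from $\rho$. We write $\mathbb E'_s$ for the one-step expectation over $a\sim\pi'(\cdot|s)$ and $s^+\sim\mathcal P(\cdot|s,a)$. The distance between the policies is

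$$D=\sup_sD_{\rm TV}\big(\pi'(\cdot|s),\pi(\cdot|s)\big).$$

For a bounded function $f$, let $\|f\|=\sup|f|$ and $\operatorname{rad}f=\frac12(\sup f-\inf f)\le\|f\|$. Subtracting the midpoint of the range of $f$ shows that any two distributions $\mu,\nu$ satisfy

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le2D_{\rm TV}(\mu,\nu)\operatorname{rad}f.\tag{2}$$

### B. Conditional Value at Risk

For a risk level $\alpha\in(0,1)$, let $k=\phi(\Phi^{-1}(\alpha))/\alpha>0$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. As in the proof in [1], CVaR stands for the Gaussian closed form

$$\mathrm{CVaR}_\alpha(C_{\pi'}):=J_C'+k\sigma',\qquad \sigma'=\sqrt{J_S'-(J_C')^2}.$$

Normality is not a hypothesis. Indeed, a nonnegative variable with positive variance is never exactly Gaussian.

### C. Trust Region Surrogates

Define

$$\bar A_C(s)=\mathbb E'_s[Q(s,a)]-V(s),\quad \bar A_S(s)=\mathbb E'_s[S(s,a)]-S(s),\quad \bar C(s)=\mathbb E'_s[C].$$

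The surrogates, denoted $J_C^\pi(\pi')$ and $J_S^\pi(\pi')$ in [1], are

$$\hat J_C=J_C+\sum_{t\ge0}\gamma^t\,\mathbb E\bar A_C(s_t),\qquad \hat J_S=J_S+\sum_{t\ge0}\gamma^{2t}\,\mathbb E\bar A_S(s_t).$$

They agree with the importance-ratio expressions in [1] whenever the ratio $\pi'/\pi$ exists. Let $\hat\sigma=(\hat J_S-\hat J_C^2)^{1/2}$, and let $d_2^\pi=(1-\gamma^2)\sum_t\gamma^{2t}\Pr(s_t\in\cdot\mid\pi)$ be the doubly discounted state distribution. The CVaR bound of [1] is defined only when $\sigma'>0$ and $\hat J_S\ge\hat J_C^2$, and we assume this whenever we state it.

## IV. PROPOSED BOUND

We first state the bounds on the second moment and on CVaR with corrected constants. We then give conditions under which the printed constants can be kept.

### A. Upper Bound on CVaR

The remainders in [1] are built from four numbers $\epsilon_C,M,B,m$ through

$$
\begin{aligned}
e&=\frac{2\gamma\epsilon_C}{(1-\gamma)^2}D,\\
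\epsilon_S&=\frac{\gamma^2}{1-\gamma^2}B+\frac{2\gamma M}{1-\gamma}\,\mathbb E_{d_2^\pi}\bar C,\\
\epsilon_{\rm CVaR}&=\epsilon_S+\Big(m-\frac e2\Big)\frac{2\gamma(1+\gamma)}{1-\gamma}\epsilon_C.
\end{aligned}\tag{3}
$$

We keep (3) and change only the four numbers.

| | Printed in [1] | Corrected |
|---|---|---|
| $\epsilon_C$ | $\sup\bar A_C$ | $\operatorname{rad}\bar A_C$ |
| $M$ | $\lVert V\rVert$ | $\operatorname{rad}Q$ |
| $B$ | $\sup\bar A_S$ | $\operatorname{rad}g$, where $g=\bar A_S+\frac{4\gamma MD}{1-\gamma}\bar C$ |
| $m$ | $\hat J_C$ | $\max(\hat J_C,e)$ |

Neither column involves the value functions or the state distribution of $\pi'$.

**Theorem 1.** *With the corrected constants, all policies $\pi,\pi'$ satisfy*

$$|J_C'-\hat J_C|\le e,\tag{4}$$

$$J_S'\le\hat J_S+\frac{2\epsilon_S}{1-\gamma^2}D.\tag{5}$$

*Both are equalities when $\pi'=\pi$.*

Appendix B contains the proof. Inequality (5) is the corrected form of [1, Theorem 1]. Inequality (4) is the known bound on the mean [2], [5], which the argument produces along the way. Together they give the main result.

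**Theorem 2.** *With the corrected constants, all policies $\pi,\pi'$ satisfy*

$$\mathrm{CVaR}_\alpha(C_{\pi'})\le\hat J_C+k\hat\sigma+\frac2{1-\gamma}\left(\frac{\gamma\epsilon_C}{1-\gamma}+\frac{k}{\sigma'}\,\frac{\epsilon_{\rm CVaR}}{1+\gamma}\right)D.\tag{6}$$

*This is an equality when $\pi'=\pi$.*

Appendix C contains the proof.

### B. Upper Bound with the Printed Constants

With the printed constants, (5) and (6) are exactly Theorems 1 and 2 of [1]. To say when they hold, define

$$h(s)=2\gamma\,\mathbb E'_s\big[C\cdot(V'-V)(s^+)\big].\tag{7}$$

**Corollary 1.** *Inequalities (5) and (6) hold with the printed constants in each of the following cases.*

*(a) The policies satisfy the four conditions*

- *(H1) $\operatorname{rad}\bar A_C\le\sup\bar A_C$;*
- *(H2) $\|V'-V\|\le2D\|V\|/(1-\gamma)$;*
- *(H3) $\operatorname{rad}(\bar A_S+h)\le\sup\bar A_S$;*
- *(H4) $\hat J_C\ge e$, with $e$ computed from the printed $\epsilon_C$.*

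*(b) We have $\gamma>0$, $J_C>0$, $\operatorname{rad}Q<\|V\|$, and $D\le D_0$, where $D_0>0$ depends only on the decision process, $\pi$, and $\alpha$.*

Appendix D contains the proof. The conditions in (a) are the places where the original argument has gaps:

- It quotes the CPO bound without the absolute value in $\epsilon_C$. This treats $\|\bar A_C\|$ as $\sup\bar A_C$, which implies (H1).
- Its Lemma 2 asserts (H2), but the proof of that lemma replaces $\|Q\|$ by $\|V\|$.
- The last step in the proof of its Theorem 1 replaces $\|\bar A_S+h\|$ by $\sup\bar A_S$. The validity of that replacement implies (H3).
- It squares the lower bound $\hat J_C-e\le J_C'$, a step that (H4) justifies.

In (b), the condition on $Q$ holds as soon as $\|V\|$ is at least the largest single cost, since $0\le Q\le\|C\|+\gamma\|V\|$.

## V. COUNTEREXAMPLE

### A. Setup

Take one state and two actions $a\in\{0,1\}$, with cost $C=a$. Let $\pi$ and $\pi'$ choose action $1$ with probabilities $q$ and $p$, where $0<q<p<1$. The costs are then independent Bernoulli variables, and (1) gives

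$$D=p-q,\qquad V=\frac q{1-\gamma},\qquad J_S=\frac{q(1+2\gamma V)}{1-\gamma^2},$$

$$\bar C=p,\qquad\bar A_C=D,\qquad\bar A_S=D(1+2\gamma V).$$

The formulas for $V'$ and $J_S'$ have $p$ in place of $q$. Hence $\hat J_C=J_C'=p/(1-\gamma)$ and $(\sigma')^2=p(1-p)/(1-\gamma^2)$. Moreover,

$$\Delta:=J_S'-\hat J_S=(\sigma')^2-\hat\sigma^2=\frac{2D}{1-\gamma^2}\cdot\frac{\gamma p}{1-\gamma}.\tag{8}$$

### B. Results

**Proposition 1.** *Fix $\gamma,\alpha\in(0,1)$ and let $q=p^2$. For all sufficiently small $p>0$, both (5) and (6) are well defined and false with the printed constants.*

Appendix E contains the proof. Both policies have full support, and $D\to0$ as $p\to0$. Since $\bar A_C$ and $\bar A_S$ are positive, inserting absolute values in the printed constants does not repair the statement.

The same example shows that Theorem 1 is sharp. Its corrected constants are $M=1/2$ and $B=0$, so $\epsilon_S=\gamma p/(1-\gamma)$. By (8), inequality (5) is an equality for all $q<p$.

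Finally, fix $q$ and let $p\downarrow q$. The error $k(\sigma'-\hat\sigma)\ge k\Delta/(2\sigma')$ of the CVaR surrogate is then at least a positive constant times $D$. No remainder of order $D^2$ is therefore possible for this surrogate. This also rules out the remainder stated in [10, Theorem 1] when the behavioral policy is $\pi$.

## VI. CONCLUSIONS

The trust-region bound on CVaR follows from two Bellman equations and one estimate on changing actions. The constants printed in [1] are wrong in general, but they are valid under the conditions of Corollary 1. With the corrected constants, the bound holds for all pairs of policies on general state spaces. TRC discards the remainder when it updates a policy, so the correction leaves its update rule unchanged.

## APPENDIX

### A. Preliminary

**Lemma 1.** *For every bounded function $f$ of the state and every $\beta\in[0,1)$,*

$$\Big|\sum_{t\ge0}\beta^t\big(\mathbb E'f(s_t)-\mathbb Ef(s_t)\big)\Big|\le\frac{2\beta D}{(1-\beta)^2}\operatorname{rad}f.$$

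*Proof.* Fix $t$, and switch the policy that draws $a_0,\dots,a_{t-1}$ from $\pi$ to $\pi'$, one time step at a time. The switch at step $i$ changes neither the law of $s_i$ nor the expected value $F(s_i,a_i)$ of $f(s_t)$ given $(s_i,a_i)$. Since $\operatorname{rad}F\le\operatorname{rad}f$, it moves the mean of $f(s_t)$ by at most $2D\operatorname{rad}f$, by (2). There are $t$ switches, and $\sum_tt\beta^t=\beta/(1-\beta)^2$. ∎

### B. Proof of Theorem 1

Let $u=V'-V$ and $w=S'-S$, both bounded functions of the state. Subtract (1) from the same equations for $\pi'$ and average over $a\sim\pi'$. With $h$ as in (7), this gives

$$u(s)=\bar A_C(s)+\gamma\,\mathbb E'_su(s^+),\qquad w(s)=(\bar A_S+h)(s)+\gamma^2\,\mathbb E'_sw(s^+).\tag{9}$$

Iterating and averaging over $\rho$,

$$J_C'-J_C=\sum_t\gamma^t\,\mathbb E'\bar A_C(s_t),\qquad J_S'-J_S=\sum_t\gamma^{2t}\,\mathbb E'(\bar A_S+h)(s_t).\tag{10}$$

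Lemma 1 with $(f,\beta)=(\bar A_C,\gamma)$ now gives (4).

By (2), $\|\bar A_C\|\le2MD$, so (9) gives $\|u\|\le2MD/(1-\gamma)$. Since $C\ge0$, it follows that $\bar A_S+h\le g$. Lemma 1 with $(f,\beta)=(g,\gamma^2)$ then gives

$$J_S'-J_S\le\sum_t\gamma^{2t}\,\mathbb E'g(s_t)\le\frac{\mathbb E_{d_2^\pi}g}{1-\gamma^2}+\frac{2\gamma^2BD}{(1-\gamma^2)^2}=\hat J_S-J_S+\frac{2\epsilon_S}{1-\gamma^2}D,$$

which is (5). If $\pi'=\pi$, then $D$, $\bar A_C$, and $\bar A_S$ vanish, and both bounds are equalities. ∎

### C. Proof of Theorem 2

We first check that $\hat J_C^2-(J_C')^2\le2me-e^2$. If $\hat J_C\ge e$, this follows by squaring $J_C'\ge\hat J_C-e\ge0$. Otherwise, (4) and $J_C'\ge0$ give $|\hat J_C|\le e=m$, so $\hat J_C^2\le e^2=2me-e^2$.

Adding (5) and using (3),

$$(\sigma')^2-\hat\sigma^2\le r:=\frac{2\epsilon_SD}{1-\gamma^2}+2me-e^2=\frac{2\epsilon_{\rm CVaR}D}{1-\gamma^2}.$$

Here $r\ge0$, because $\epsilon_S\ge0$ and $m\ge e\ge0$. Therefore

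$$\sigma'(\sigma'-\hat\sigma)\le\max\{(\sigma')^2-\hat\sigma^2,\,0\}\le r.$$

Together with (4), this yields $J_C'+k\sigma'\le\hat J_C+k\hat\sigma+e+kr/\sigma'$, which is (6). If $\pi'=\pi$, the surrogates are exact and $D=0$, so equality holds. ∎

### D. Proof of Corollary 1

(a) Use the printed constants throughout. By (H1), Lemma 1 applied to the first sum in (10) gives (4). By (H3), Lemma 1 applied to the second sum gives

$$J_S'-\hat J_S\le\frac{\mathbb E_{d_2^\pi}h}{1-\gamma^2}+\frac{2\gamma^2BD}{(1-\gamma^2)^2}.$$

By (H2), $h\le4\gamma MD\bar C/(1-\gamma)$, and (5) follows. Conditions (H1) and (H3) also give $e\ge0$ and $\epsilon_S\ge0$, while (H4) says that $m=\max(\hat J_C,e)$. Appendix C uses nothing else, so (6) holds.

(b) Fix $\pi$ and let $D\to0$. All estimates below are uniform in $\pi'$. By (2), $\|\bar A_C\|$ and $\|\bar A_S\|$ are $O(D)$. Hence, in either column of the table, $\epsilon_C$ and $B$ are $O(D)$ and $m$ is bounded.

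Also $\mathbb E_{d_2^\pi}\bar C=c_0+O(D)$, where

$$c_0=(1-\gamma^2)\sum_t\gamma^{2t}\,\mathbb E\,C(s_t,a_t,s_{t+1}).$$

This number is positive because $J_C>0$. In either column, both $\epsilon_S$ and $\epsilon_{\rm CVaR}$ therefore equal $2\gamma Mc_0/(1-\gamma)+O(D)$.

The printed $M$ is strictly larger than the corrected one, and $k/\sigma'\ge k(1-\gamma)/\|C\|>0$. For small $D$, the printed right-hand sides of (5) and (6) are thus at least the corrected ones. Theorems 1 and 2 complete the proof. ∎

### E. Proof of Proposition 1

Let $p\to0$ with $q=p^2$. Then $(\sigma')^2\sim p/(1-\gamma^2)$ and $\Delta=O(p^2)$, so $\sigma'$ and $\hat\sigma$ are real and positive for small $p$.

With the printed constants, $\epsilon_C$ and $B$ equal $p+O(p^2)$, while $M$ and $e$ are $O(p^2)$ and $m=O(p)$. By (3), both $\epsilon_S$ and $\epsilon_{\rm CVaR}$ equal

$$\frac{\gamma^2p}{1-\gamma^2}+O(p^2).$$

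By (8), inequality (5) says that $\gamma p/(1-\gamma)\le\epsilon_S$. This fails for small $p$, because $\gamma/(1-\gamma)>\gamma^2/(1-\gamma^2)$.

Since $\hat J_C=J_C'$ and $\sigma'-\hat\sigma\ge\Delta/(2\sigma')$, inequality (6) would imply

$$\frac{k\Delta}{2\sigma'}\le e+\frac{2k\epsilon_{\rm CVaR}D}{(1-\gamma^2)\sigma'}.$$

Multiplying by $(1-\gamma^2)\sigma'/(kpD)$ gives

$$\frac\gamma{1-\gamma}\le\frac{2\gamma^2}{1-\gamma^2}+O(\sqrt p).$$

This fails for small $p$, because $1+\gamma>2\gamma$. ∎
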